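# Assumption of Rationality under a Common Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2018a) characterized common assumption of rationality in finite 2-person games by lexicographic models with incomplete information. We ask when the beliefs in a finite model of this kind can be derived from a common lexicographic prior. Any finite number of orders of her conditions can be met in every game. All orders can be met if and only if a certain procedure, which successively drops the incentive constraints of correlated equilibrium in the iteratively admissible part of the game, drops all of them. If beliefs must have mutually singular levels, the criterion is instead that this part has a correlated equilibrium with full support. Under a common prior, complete and incomplete information support the same choices in zero-sum games and in generic games, but not in all games. Throughout we use a slightly strengthened form of one of Liu's conditions, without which her theorem fails.

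## 1. Introduction

Common assumption of rationality, due to Brandenburger et al. (2008) and formulated for finite models by Perea (2012), is an epistemic foundation for iterated admissibility. It obliges a player to consider irrational choices of the opponent. Liu (2018a) explains these choices by uncertainty about utility functions, so that everybody is rational, and obtains the same behavior. Liu (2018b) concludes that outcomes cannot reveal whether players doubt each other's rationality or each other's utilities.

Her construction produces a game with incomplete information, but each type receives its belief separately. It is natural to ask whether this game can be *consistent* in Harsanyi's sense, with all beliefs obtained by conditioning one prior. One may also ask whether her equivalence survives that requirement. We study both questions for finite 2-person games and finite models.

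The answer to the first depends only on the game that remains after iterated admissibility. Call a choice *released* if some correlated equilibrium of this game pairs it with every choice of the opponent. Delete the incentive constraints of the released choices and repeat. A consistent model satisfying all orders of Liu's conditions, corrected as in Remark 2.1, exists if and only if every choice is eventually released. It then supports all iteratively admissible choices, possibly including some that occur in no correlated equilibrium. If beliefs must have mutually singular levels, all choices must be released in the first round. In generic games the first criterion says that *one* player uses all her surviving choices in correlated equilibrium, and the second that *both* do.

The answer to the second question is negative in general. In a $5\times5$ game, doubt about utilities is consistent with a common prior while doubt about rationality is not. The equivalence does hold under a condition on indifferences that covers zero-sum and generic games.

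The link between common priors and correlated equilibrium is due to Aumann (1987). Lipman (2003) showed that ordinary common priors hardly restrict finite orders of beliefs, and our treatment of finite orders follows his idea of postponing the inconsistency. Bach and Cabessa (2023) apply common lexicographic priors to agreement theorems and perfect equilibrium. Myerson (1986), Dhillon and Mertens (1996) and Kline et al. (2026) refine correlated equilibrium by trembles. Foundations of iterated admissibility such as Dekel et al. (2016) and Catonini and De Vito (2023) impose no common prior, and find mutual singularity dispensable. To our knowledge, the games in which common assumption of rationality is compatible with a common prior have not been determined in either framework.

Section 2 sets up the models. Section 3 states and proves the results. Section 4 comments on their scope.

## 2. Models

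### 2.1 Complete information model

Let $\Gamma=(C_i,u_i)_{i\in\{1,2\}}$ be a finite game, with $C_1$ and $C_2$ regarded as disjoint. The opponent of $i$ is $j$. Measures are nonnegative and need not have mass one. A measure *charges* a point if it gives it positive weight. A *best reply* to a measure maximizes expected $u_i$ over $C_i$ against its marginal on $C_j$. Every choice is a best reply to the zero measure.

Let $S_i^0=C_i$. Let $S_i^{n+1}$ consist of the choices in $S_i^n$ that are not weakly dominated on $S_j^n$ by a mixture on $S_i^n$. Fix $N\ge1$ such that $S_i^N=S_i^\infty=:S_i$ for both players, and let $\Gamma^\infty$ be the restriction of $\Gamma$ to $S_1\times S_2$. The following facts are standard.

**Lemma 2.1 (Best replies).**

(a) Every measure on $S_j^n$ has a best reply in $S_i^{n+1}$.

(b) A choice $c\in S_i^n$ lies in $S_i^{n+1}$ iff it is a best reply to a probability $p_c^n$ with support exactly $S_j^n$.

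(c) A choice that is lexicographically optimal for a finite sequence of measures $(q_k)$ is a best reply to $\sum_k\varepsilon^kq_k$ for all small $\varepsilon>0$.

**Proof.** If $m\le n$ and $S_i^m$ contains best replies, take one whose sum of payoffs over $S_j^m$ is largest. A mixture dominating it would consist of best replies and have a larger sum. So it lies in $S_i^{m+1}$, and (a) follows by induction. Part (b) is Lemma 4 of Pearce (1984) combined with (a). For (c), the first nonzero coefficient determines the sign of a polynomial at small $\varepsilon>0$. //

We fix the probabilities $p_c^n$.

A *model with complete information* $M^{co}=(T_i,b_i)_i$ has finite sets of types. It gives each $t_i$ a belief $b_i(t_i)$, which is a finite sequence of probabilities, called *levels*, on $C_j\times T_j$. Elements of $C_j\times T_j$ are called *pairs*. Optimality for a type is lexicographic.

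A type *deems a pair possible* if some level charges it. It deems $\omega$ *infinitely more likely* than $\omega'$ if some level charges $\omega$ and no level up to and including that one charges $\omega'$. It is *cautious* if, whenever it deems some $(d,t_j)$ possible, it deems all of $C_j\times\{t_j\}$ possible.

**Definition 2.1 (Orders of assumption).** Let $R_i^1$ be the set of pairs whose type is cautious and whose choice is optimal for that type. For $n\ge1$, let $R_i^{n+1}$ be the set of pairs in $R_i^n$ whose type satisfies:

**(A1)** for each $d\in S_j^n$, it deems possible a pair in $R_j^n$ with choice $d$;

**(A2)** each pair in $R_j^n$ that it deems possible is infinitely more likely than each pair outside $R_j^n$.

Put $R_i^\infty=\bigcap_nR_i^n$. The model *contains common assumption* iff $R_1^\infty\cup R_2^\infty\ne\emptyset$.

### 2.2 Incomplete information model

A *model with incomplete information* $M^{in}=(\Theta_i,w_i,\beta_i)_i$ has finite sets of types, and gives each $\theta_i$ a utility function $w_i(\theta_i)$ as well as a belief $\beta_i(\theta_i)$. Optimality for $\theta_i$ refers to $w_i(\theta_i)$.

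Here a type is *cautious* if, for each $\theta_j$ it deems possible and each $d\in C_j$, it deems possible some $(d,\theta_j')$ with $\beta_j(\theta_j')=\beta_j(\theta_j)$. It *believes in rationality* if in each pair it deems possible the choice is optimal for the type.

We apply Definition 2.1 with one addition: pairs in $R_i^1$ must have $w_i(\theta_i)=u_i$. Given belief in rationality, (A1) and (A2) are then Liu's conditions "every good choice is supported" and "prior belief in $u$", up to Remark 2.1 below.

Liu also requires common full belief in caution and, with incomplete information, in rationality. All types in the models we construct have these properties, and our necessity proofs do not use them. The results therefore hold with or without these requirements.

**Lemma 2.2 (Choices of each order).** In either kind of model, every pair in $R_i^n$ has its choice in $S_i^n$.

**Proof.** For $n=1$ use caution and Lemma 2.1(b),(c). Suppose the claim holds for $n$, and take a pair in $R_i^{n+1}$. Truncate its belief just before the first level, if any, that charges a pair outside $R_j^n$. By (A1), (A2) and induction, the remaining levels charge exactly the choices in $S_j^n$. Apply Lemma 2.1(b),(c) to them. //

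Perea and Liu state (A1) for the choices that occur in $R_j^n$ in *some* model. This set is $S_j^n$. With complete information this is shown in Perea (2012, Chapter 7). With incomplete information it follows by induction from Lemma 2.2 and Theorem 3.1(a), whether or not "some model" must have a common prior.

**Remark 2.1 (A correction).** Definitions 2.7 and 2.9 of Liu (2018a) require only that a *type* for which $d$ is optimal be deemed possible. Our (A1) requires this of the *pair*. With complete information, caution makes the two readings agree. With incomplete information, her Theorem 3.1 needs the stronger one.

To see this, let $u_2$ equal $1$ at $d_1,d_2$ and $0$ at $d_3$, and let $u_1(a_1,\cdot)=(0,1,0)$ and $u_1(a_2,\cdot)=(0,0,1)$. Then $S_1=\{a_1\}$. Give types $\theta,\theta',\eta$ the original utilities and the beliefs

$$
\begin{aligned}
\beta_1(\theta)&=((d_2,\eta),(d_1,\eta^*),(d_3,\eta^*)),\\
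\beta_1(\theta')&=((d_1,\eta),(d_3,\eta^*),(d_2,\eta^*)),\\
\beta_2(\eta)&=((a_1,\theta),(a_2,\theta'),(a_2,\theta^*),(a_1,\theta'^*)).
\end{aligned}
$$

A star denotes a type with the same belief and zero utility. All types are cautious and believe in rationality. Since both $d_1$ and $d_2$ are optimal for $\eta$, induction shows that they satisfy the weaker conditions at every order. Yet $a_2$ is optimal for $\theta'$.

### 2.3 Common priors

For a measure $\pi$ on a product of two sets and a point $x$ of either factor, the *line* $\pi[x]$ is the corresponding row or column.

**Definition 2.2 (Common prior).** Let $\mu=(\mu_1,\dots,\mu_L)$ be probabilities on the product of the two players' sets of pairs. A pair $\omega$ is *charged* if some $\mu_k[\omega]$ is nonzero. Its *conditional* is the sequence of nonzero lines $\mu_k[\omega]$, normalized. We call $\mu$ a *common prior* iff every type occurs in a charged pair, and the conditional of each charged pair is the belief of its type.

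We identify beliefs that agree after deleting every level equal to an earlier one. This affects none of the notions above. The conditioning rule is that of Blume et al. (1991). As in Aumann (1987) and Bach and Perea (2020), a player conditions on her own choice as well as her type.

A model is *mutually singular* if distinct levels of each belief have disjoint supports. Brandenburger et al. (2008) require this, while Perea and Liu do not.

**Definition 2.3 (Release procedure).** For $F\subseteq S_1\cup S_2$, let $P(F)$ be the cone of measures $\rho$ on $S_1\times S_2$ such that each $c\in(S_1\cup S_2)\setminus F$ is a best reply to $\rho[c]$. Put $F^0=\emptyset$ and

$$
F^{k+1}=\{c\in S_1\cup S_2:\ \rho[c]\text{ is strictly positive for some }\rho\in P(F^k)\}.
$$

The game is *releasable* iff $F^k=S_1\cup S_2$ for some $k$.

The sets $F^k$ increase, so releasability is decided by polynomially many linear programs. By Lemma 2.1(a), deviations within $S_i$ suffice in defining $P(F)$. Thus $P(\emptyset)$ is the cone over the correlated equilibria of $\Gamma^\infty$, and $F^1=S_1\cup S_2$ iff one of them has full support.

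For maps $\alpha_i:S_i\to\Delta(S_i)$, put

$$
D_\alpha(c,d)=u_1(\alpha_1(c),d)-u_1(c,d)+u_2(c,\alpha_2(d))-u_2(c,d).
$$

We call $\alpha$ a *dual vector* if $D_\alpha\ge0$. Farkas' lemma gives the next statement. See Nau and McCardle (1990) and Myerson (1997) for $F=\emptyset$, and Kline et al. (2026) for dual vectors that fix some choices.

**Lemma 2.3 (Duality).** A profile is charged by no element of $P(F)$ iff $D_\alpha$ is positive there for some dual vector $\alpha$ that fixes every choice in $F$.

## 3. Characterization

**Theorem 3.1 (Incomplete information with a common prior).** Let $\Gamma$ be a finite 2-person game. Consider finite models with incomplete information that have a common prior.

(a) For every finite $n$, there is a mutually singular such model in which the choices occurring in $R_i^n$ are exactly $S_i^n$, for both $i$.

(b) Some such model contains common assumption if and only if $\Gamma$ is releasable. In any model that does, the choices occurring in $R_i^\infty$ are exactly $S_i$.

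(c) Some mutually singular such model contains common assumption if and only if $\Gamma^\infty$ has a correlated equilibrium with full support.

The comparison with complete information uses a variant of the transference condition of Marx and Swinkels (1997).

**(T)** If $c\in S_i^1$ and $\sigma\in\Delta(C_i)$ give $i$ the same utility against every choice of $j$, then they also give $j$ the same utility against every choice of $j$.

This holds in zero-sum and identical-interest games. It also holds for almost all payoffs. Indeed, if such a $\sigma\ne c$ exists, the payoff vectors of $c$ and of the choices in $\sigma$ lie in a hyperplane, since all are best replies to $p_c^0$. By Carathéodory's theorem, some set of at most $|C_j|+1$ of them is then affinely dependent.

**Theorem 3.2 (Complete information with a common prior).** If a finite model with complete information has a common prior and contains common assumption, then $\Gamma$ is releasable. The converse holds under (T). Without (T) it can fail, even when $\Gamma^\infty$ has a correlated equilibrium with full support.

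**Corollary 3.1 (Generic games).** Let $A_i$ be the set of $i$'s choices used in some correlated equilibrium of $\Gamma^\infty$. For fixed $C_1,C_2$ and Lebesgue-almost all payoffs, $\Gamma$ is releasable iff $A_i=S_i$ for at least one player. For these payoffs, the condition in Theorem 3.1(c) holds iff $A_i=S_i$ for both.

Three examples illustrate the procedure. In each, $\Gamma^\infty=\Gamma$.

**Example 3.1 (Nothing is released).** The following is part of a game of Bernheim (1984).

| | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|
| $a_1$ | 0, 7 | 2, 5 | 7, 0 |
| $a_2$ | 5, 2 | 3, 3 | 5, 2 |
| $a_3$ | 7, 0 | 2, 5 | 0, 7 |

Sending all choices to $a_2$ and $d_2$ gives a dual vector that is positive except at $(a_2,d_2)$. Hence $F^1=\emptyset$. A common prior is compatible with each finite order, but not with common assumption.

**Example 3.2 (Two rounds).**

| | $d_1$ | $d_2$ | $d_3$ |
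|---|---|---|---|
| $a_1$ | 1, 0 | 0, 1 | 0, 2 |
| $a_2$ | 0, 1 | 1, 0 | 1, −2 |

Exchange $a_1$ with $a_2$ and $d_1$ with $d_2$, and send $d_3$ to $\frac23d_2+\frac13d_3$. Then $D_\alpha$ is $\frac13$ in the last column and $0$ elsewhere, so no correlated equilibrium uses $d_3$. However,

$$
\begin{pmatrix}1&1&0\\1&1&0\end{pmatrix}\in P(\emptyset),\qquad
\begin{pmatrix}5&1&3\\1&1&1\end{pmatrix}\in P(\{d_1,d_2\}).
$$

So the game is releasable, and $d_3$ is chosen under common assumption with a common prior. No mutually singular model with a common prior contains common assumption.

**Example 3.3 (Many rounds).** Each player has choices $(k,s)$ with index $k\in\{1,\dots,n\}$ and sign $s=\pm1$. The payoffs at $((k,s),(l,t))$ are $(st,-st)$ if $k=l$, $(-2s,2s)$ if $k<l$, and $(0,1)$ if $k>l$. We claim that $F^m$ consists of the choices of index at most $m$, so that $n$ rounds are needed.

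Suppose this holds for $m-1$. Send every choice of index at least $m$ to the even mixture of $(m,\pm1)$. Then $D_\alpha=1$ if $m<k\le l$, and $D_\alpha=0$ otherwise. So no index above $m$ enters $F^m$.

Conversely, choose measures $q^h$ on the columns, positive exactly on indices at most $h$, such that

$$q^h(l,1)-q^h(l,-1)=2q^h(\text{index}>l)\quad\text{for all }l.$$

Every row earns $0$ against $q^h$. Let the rows of $\rho$ be $q^n$ at index $m$, $q^m$ at higher indices, and all ones at lower indices. If $m>1$, add a large $H$ throughout row $(m-1,1)$. Otherwise put $H=0$.

Against any column $p$ of $\rho$, a choice of index $l\ge m$ earns $2H+p(\text{index}>l)$, and one of lower index earns at most $H+O(1)$. Columns of index above $m$ have $p(\text{index}>m)=0$. Hence $\rho\in P(F^{m-1})$, and its lines of index $m$ are positive. These lines also show that no choice is weakly dominated.

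We construct the models in two steps. The difficulty is that, under a common prior, placing $y$ in the belief of $x$ also places $x$ in the belief of $y$. This may upset the choice of $y$. We repair the damage with types of lower order, and repeat.

**Step 1.** A *skeleton* consists of finite sets $X_1,X_2$ of *agents* and measures $\nu_1,\dots,\nu_K$ on $X_1\times X_2$. Each $x\in X_i$ has a *rank* $r(x)\in\{1,2,\dots,\infty\}$ and a choice $c(x)\in S_i^{r(x)}$. For agents of rank at least $2$ we require:

**(S1)** $c(x)$ is a best reply to every line $\nu_k[x]$.

**(S2)** For each finite $m$ with $1\le m<r(x)$, the agents of rank at least $m$ charged by these lines make every choice in $S_j^m$. Each of them is charged strictly before any agent of rank below $m$.

**(S3)** If $r(x)<\infty$, the first nonzero line charges an agent of rank $r(x)-1$.

Let $\nu$ be a measure and $Y$ a set of agents. Suppose all agents in $Y$ or charged by $\nu$ have rank above $\ell$. We *pad $\nu$ for $Y$ from rank $\ell$* as follows.

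Create a new agent of rank $m$ and choice $d$ for each $1\le m\le\ell$ and $d\in S_1^m\cup S_2^m$. To *fill* an agent $x\in X_i$ from rank $m<r(x)$, let $q$ be the current choice marginal of its line. Choose $H$ so that

$$Hp_{c(x)}^m(d)-q(d)>0\qquad(d\in S_j^m).$$

Place this weight on $x$ together with the new agent of rank $m$ and choice $d$. First fill each member of $Y$ from rank $\ell$. Then, for $m=\ell-1,\dots,1$, fill each new agent of rank $m+1$ from rank $m$.

At each filling $q$ is concentrated on $S_j^m$, since it comes from agents of higher rank. No line changes after it has been filled. So a line filled from rank $m$ has choice marginal proportional to $p_{c(x)}^m$. It charges all of $j$'s new agents of rank $m$, and no agent of lower rank.

Suppose now that $F^h=S_1\cup S_2$. For $1\le k\le h$, choose $\rho_k\in P(F^{k-1})$ that is positive on the line of every $c\in F^k$. This is possible because $P(F^{k-1})$ is closed under addition. Start with one agent of rank $\infty$ for each choice in $S_1\cup S_2$, and form the following measures.

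- *Opening measures.* For $k=1,\dots,h$, pad $\rho_k$ for $F^{k-1}$ from rank $N$.
- *Closing measures.* For $\ell=N,\dots,1$, pad the zero measure from rank $\ell$, for the set of all existing agents of rank above $\ell$.

For an arbitrary game and $n\ge2$, the *finite version* starts with no agents and has only the closing measures, with $n$ in place of $N$.

**Lemma 3.1 (Skeletons).** Both versions give skeletons. The measures have disjoint supports in the finite version, and also when $h=1$.

**Proof.** Let $x$ have finite rank $r\ge2$. Its first nonzero line belongs to the measure with which it was created, and is filled from rank $r-1$. Its other nonzero lines belong to the closing measures for $\ell=r-1,\dots,1$. These are filled from rank $\ell$ and charge only that rank. This gives (S1)–(S3).

Let $x$ have rank $\infty$ and choice $c\in F^k\setminus F^{k-1}$. Its first lines are $\rho_1[c],\dots,\rho_k[c]$. The choice $c$ is a best reply to each, and the last charges all opposing agents of rank $\infty$. Its remaining opening lines are filled from rank $N$ and charge only ranks $N$ and $\infty$. Its closing lines are filled from ranks $N,\dots,1$ in turn. This gives (S1) and (S2), because $S_j^m=S_j$ for $m\ge N$.

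Finally, every profile charged by a closing measure contains an agent created with that measure. No earlier measure charges it. //

**Step 2.** We turn a skeleton into a model. An agent $x\in X_i$ gives a type $x$ with utility $u_i$, and a type $x^*$ with a constant utility different from $u_i$. Let $\sigma^0(x)$ be the point mass at $(c(x),x)$, and let $\sigma^1(x)$ be uniform on $C_i\times\{x^*\}$.

For $b\in\{0,1\}$ and $k\le K$, put

$$
\lambda_k^b(x)=\sum_{y\in X_j}\nu_k[x](y)\,\sigma^b(y)+\zeta_k^b(x).\tag{1}
$$

Here $\zeta_k^b(x)=0$ if $b=0$ and $r(x)\ge2$. Otherwise create a *noise type* $z(x,b,k)$ of player $j$, with a constant utility different from $u_j$. Choose a measure $\zeta_k^b(x)$ with support $C_j\times\{z(x,b,k)\}$ so that the choice marginal of (1) is proportional to $p_{c(x)}^0$. This is possible because $p_{c(x)}^0$ has full support.

Define

$$
\begin{aligned}
\mu_k^{ab}={}&\sum_{x\in X_1,\,y\in X_2}\nu_k(x,y)\,\sigma^a(x)\otimes\sigma^b(y)\\
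&+\sum_{x\in X_1}\sigma^a(x)\otimes\zeta_k^b(x)+\sum_{y\in X_2}\zeta_k^a(y)\otimes\sigma^b(y).
\end{aligned}\tag{2}
$$

List these measures in the blocks $ab=00,01,10,11$, with $k$ increasing within each block. Delete zero measures and normalize. This is the prior $\mu$.

**Observation 3.1 (Conditionals).** Up to normalization and zero terms, every pair charged by $\sigma^0(x)$ or $\sigma^1(x)$ has the conditional

$$
(\lambda_1^0(x),\dots,\lambda_K^0(x),\lambda_1^1(x),\dots,\lambda_K^1(x)).\tag{3}
$$

Every pair with type $z(x,b,k)$ has the conditional $(\sigma^0(x),\sigma^1(x))$.

This is read off from (2). We take these conditionals as the beliefs, so that $\mu$ is a common prior.

**Lemma 3.2 (Skeleton → incomplete information).** All types of this model are cautious and believe in rationality. The charged pairs in $R_i^n$ are exactly the pairs $(c(x),x)$ with $x\in X_i$ and $r(x)\ge n$. If the $\nu_k$ have disjoint supports, the model is mutually singular.

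**Proof.** A type that deems $y$ or $y^*$ possible deems every pair with type $y^*$ possible, and these two types have the same belief. A noise type that is deemed possible appears with every choice. This proves caution.

By (S1) and the definition of $\zeta$, the choice $c(x)$ is a best reply at every level of (3). All other charged pairs have constant utilities. This proves belief in rationality, and the description of $R_i^1$.

Suppose the description holds for $n$. If $r(x)>n$, starred and noise types appear only in the second half of (3). So (S2) with $m=n$ gives (A1) and (A2). If $r(x)=n$, the first level of (3) charges a pair outside $R_j^n$. This is a noise pair when $n=1$, and is supplied by (S3) otherwise. Then (A1) and (A2) cannot both hold. The description follows for $n+1$.

The last assertion follows from (1), since different levels use different noise types. //

With complete information, noise types have the original utilities, so some of their choices are rational. Those choices must be moved forward in the beliefs.

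**Lemma 3.3 (Skeleton → complete information).** If $\Gamma$ is releasable and satisfies (T), some model with complete information, all of whose types are cautious, has a common prior and contains common assumption.

**Proof.** Call two mixtures of a player *equivalent* if they always give that player the same utility.

Suppose first that all choices of some player $j$ are equivalent. By (T), $u_i$ depends only on $i$'s choice. Let $O_i$ be its set of maximizers, and take one type per player. Let the prior be uniform on $O_i\times C_j$ and then, if $O_i\neq C_i$, uniform on $(C_i\setminus O_i)\times C_j$. This model has the required properties. From now on, each player has two inequivalent choices.

For $c\in S_i^1$, let $E(c)$ be the union of the supports of all mixtures equivalent to $c$. Let $\sigma_c$ be one such mixture with support $E(c)$. Whenever $c$ is a best reply, so is every member of $E(c)$.

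As in Brandenburger et al. (2008), we may choose $p_c^0$ so that its best replies are exactly $E(c)$. Indeed, the zero-sum game with payoff $u_i(c',d)-u_i(c,d)$ has value $0$. Since $c$ is admissible, the maximizer's optimal strategies are the mixtures equivalent to $c$. By strict complementarity, some optimal strategy of the minimizer gives every $c'\notin E(c)$ a negative payoff. Average it with the old $p_c^0$.

Take the skeleton of Step 1. Use its agents and the noise types as types, and change Step 2 in three ways.

1. Let $\sigma^0(x)$ pair the type $x$ with the mixture $\sigma_{c(x)}$. Let $\sigma^1(x)$ be uniform on $(C_i\setminus E(c(x)))\times\{x\}$, or zero if this set is empty.

2. Choose $q_i\in\Delta(C_i)$ with full support, against which only equivalent choices of $j$ tie. Let $O_j$ be the set of best replies to $q_i$. Then $O_j\subseteq S_j^1$ and $O_j\ne C_j$. Let $g_i$ be the product of $q_i$ and the uniform distribution on $i$'s noise types. Put $g_1\otimes g_2$ before all levels (2).

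3. If $r(x)\ge2$, the last line $\nu_K[x]$ charges one agent of rank $1$ for each $d\in S_j^1$. For each $d\in O_j$, lower that weight by $K\delta$, where $\delta>0$ is small enough to keep it positive. Let $\zeta_K^0(x)$ give weight $\delta$ to each $(d,z(x,1,k))$ with $d\in O_j$ and $k\le K$.

After these changes, choose the other measures $\zeta_k^b(x)$ as in Step 2.

Every pair with type $x$ still has the conditional (3). Every pair with type $z(x,b,k)$, where $x\in X_i$, has the conditional $(g_i,\sigma^0(x),\sigma^1(x))$, up to repetitions and zero terms. So we have a common prior. Caution holds because $\sigma^0(y)+\sigma^1(y)$ charges every choice, and each noise type deemed possible appears with every choice.

By (T), changes 1 and 3 leave the expected utilities of an agent of rank at least $2$ unchanged in the first half of (3). All other levels of (3), for any agent, have choice marginal proportional to $p_{c(x)}^0$. Thus the optimal choices of $x$ are exactly $E(c(x))$. The optimal choices of a noise type of $j$ are exactly $O_j$.

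The first level of a noise type, or of an agent of rank $1$, charges a noise pair whose choice is not optimal. These types therefore have no pair in $R^2$.

If $r(x)\ge2$, the first half of (3) charges only pairs in $R_j^1$. By change 3, it charges all pairs in $R_j^1$ that $x$ deems possible. With (S2), this gives (A1) and (A2) for $n=1$.

Noise pairs first appear for such an $x$ in $\lambda_K^0(x)$, which also charges agents of rank $1$. Hence for $n\ge2$, (S2) and (S3) apply as in Lemma 3.2. By induction, the pairs of $\sigma^0(x)$ lie in $R^n$ iff $r(x)\ge n$. The agents of rank $\infty$ give common assumption. //

For necessity, we cut the prior just before the first level at which a constrained type looks outside $R^\infty$.

**Lemma 3.4 (Cutting the prior).** Suppose a model of either kind has a common prior $\mu$ and contains common assumption. Let $Q_i$ be the set of charged pairs in $R_i^\infty$, and let $\pi_k$ be the restriction of $\mu_k$ to $Q_1\times Q_2$. Then the choices occurring in $Q_i$ are exactly $S_i$. Moreover, for each $F\subsetneq S_1\cup S_2$ there is an $e$ such that:

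(a) if $\omega\in Q_1\cup Q_2$ has its choice outside $F$, then $\pi_k[\omega]=\mu_k[\omega]$ for all $k<e$;

(b) for one such pair $\omega^*\in Q_i$, the lines $\pi_k[\omega^*]$ with $k<e$ charge every pair of $R_j^\infty$ that its type deems possible.

**Proof.** The model is finite, so $R^n=R^\infty$ for large $n$. Hence types occurring in $R_i^\infty$ satisfy (A1) and (A2) with $S_j$ and $R_j^\infty$. Pairs deemed possible are charged. Applying (A1) to each player in turn, together with Lemma 2.2, gives the first assertion.

For $\omega\in Q_i$, let $e(\omega)$ be the least $k$ for which $\mu_k[\omega]$ charges a pair outside $Q_j$. Put $e(\omega)=L+1$ if there is none. Among the pairs in $Q_1\cup Q_2$ with choice outside $F$, let $\omega^*$ minimize $e(\omega)$, and put $e=e(\omega^*)$. Minimality gives (a), and (A2) gives (b). //

**Proof of Theorem 3.1.** For (a), apply Lemmas 3.1 and 3.2 to the finite version of Step 1, with top rank $\max(n,2)$. It has an agent of rank $n$ for each choice in $S_i^n$. Lemma 2.2 excludes all other choices.

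**(Only-if).** Suppose a model of either kind has a common prior and contains common assumption. Let $F$ be the limit of the sets $F^k$, and suppose $F\ne S_1\cup S_2$. Take $e$ and $\omega^*$ from Lemma 3.4, and put

$$\pi=\sum_{k<e}\varepsilon^k\pi_k.\tag{4}$$

Consider a pair in $Q_1\cup Q_2$ whose choice is outside $F$. By Lemma 3.4(a), its nonzero lines before $e$ form an initial segment of its belief, up to scaling. By Lemma 2.1(c), its choice is a best reply to its line in $\pi$ for small $\varepsilon$.

Summing over pairs with the same choice shows that the choice marginal $\rho$ of $\pi$ lies in $P(F)$. By Lemma 3.4(b) and (A1), the line of $\rho$ at the choice of $\omega^*$ is strictly positive. That choice therefore belongs to $F$, a contradiction. So $\Gamma$ is releasable. The last assertion of (b) follows from Lemmas 2.2 and 3.4.

Suppose in addition that the model is mutually singular, and let $\omega\in Q_i$. A level of its belief that charges a pair of $Q_j$ equals the first level charging that pair. By (A2), that level belongs to the initial segment concentrated on $Q_j$. Thus the nonzero lines $\pi_k[\omega]$, $k\le L$, are this segment up to scaling and repetitions. The choice of $\omega$ is optimal for them, and they charge all choices in $S_j$. For small $\varepsilon$, the choice marginal of $\sum_{k\le L}\varepsilon^k\pi_k$ is therefore a strictly positive element of $P(\emptyset)$.

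**(If).** If $\Gamma$ is releasable, Lemmas 3.1 and 3.2 give a model in which the agents of rank $\infty$ yield pairs in $R^\infty$. If $\Gamma^\infty$ has a correlated equilibrium with full support, we can take $h=1$, and the model is mutually singular. //

**Proof of Theorem 3.2.** Necessity was just proved for both kinds of model, and Lemma 3.3 gives the converse under (T). For the last assertion, consider this game.

| | $1^+$ | $1^-$ | $2^+$ | $2^-$ | $o$ |
|---|---|---|---|---|---|
| $1^+$ | 0, 0 | 0, 1 | 0, 0 | 0, 0 | 0, 2 |
| $1^-$ | −1, 0 | 1, −1 | 0, 0 | 0, 0 | 0, −1 |
| $2^+$ | 0, 0 | 0, 0 | 0, 0 | 0, 1 | 0, 2 |
| $2^-$ | 0, 0 | 0, 0 | −1, 0 | 1, −1 | 0, −1 |
| $o$ | −1, 0 | 2, 0 | −1, 0 | 2, 0 | 1, 1 |

Every choice is a best reply to its line in

$$
\begin{pmatrix}
1&1&6&2&1\\
1&1&18&6&1\\
6&2&1&1&1\\
18&6&1&1&1\\
1&1&1&1&1
\end{pmatrix}.
$$

So $\Gamma^\infty=\Gamma$, and there is a correlated equilibrium with full support. For each player, $1^+$ and $2^+$ always yield $0$. If $\alpha$ reverses signs and fixes $o$, then $D_\alpha=0$ everywhere.

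Suppose a model with complete information has a common prior and contains common assumption. Apply Lemma 3.4 with $F=\emptyset$. By (A1), the type of $\omega^*\in Q_i$ deems possible some $(1^+,t)\in R_j^\infty$. The pair $(2^+,t)$ also lies in $R_j^\infty$, and is deemed possible by caution. By Lemma 3.4(b), both pairs have nonzero lines in (4).

For all small $\varepsilon$, no pair gains by applying $\alpha$ against its line in (4). These gains sum to zero because $D_\alpha=0$. Hence each gain is zero for all small $\varepsilon$, and therefore at each level $k<e$.

Let $q$ be the choice marginal of the first level of $t$. The first nonzero lines of $(1^+,t)$ and $(2^+,t)$ both have choice marginal proportional to $q$. Their zero gains give

$$q(1^+)=q(1^-),\qquad q(2^+)=q(2^-).$$

Against $q$, the choice $o$ then yields $q(1^+)+q(2^+)+q(o)>0$. This contradicts the optimality of $1^+$ for $t$. //

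**Proof of Corollary 3.1.** The correlated equilibrium correspondence is upper hemicontinuous and compact-valued, so its discontinuities form a meagre set (Fort, 1951). This set is semi-algebraic, and hence null. There are finitely many possibilities for $S_1\times S_2$. We may therefore assume that the correspondence is continuous at $\Gamma^\infty$, and that each player's payoffs are pairwise distinct.

Let $\rho$ be a correlated equilibrium of $\Gamma^\infty$ with maximal support, and let $\alpha$ be a dual vector. Write $D_\alpha^v$ for $D_\alpha$ computed with payoffs $v$. For any $v$, there are correlated equilibria $\rho_s$ of $u+sv$ that tend to $\rho$ as $s\downarrow0$. They satisfy

$$0\ge\langle\rho_s,D_\alpha^{u+sv}\rangle\ge s\langle\rho_s,D_\alpha^v\rangle.$$

Using both $v$ and $-v$ gives $\langle\rho,D_\alpha^v\rangle=0$. Take $v_j=0$ and let $v_i$ depend only on $i$'s choice. It follows that the marginal $\rho^i$ is stationary for the Markov chain $\alpha_i$.

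Hence $\langle\rho^1\otimes\rho^2,D_\alpha\rangle=0$, so every dual vector has $D_\alpha=0$ on $A_1\times A_2$. By Lemma 2.3, the support of $\rho$ is $A_1\times A_2$. (This generic product structure also follows from Theorem 3.13 of Draisma et al., 2026.) The second assertion follows.

If $\Gamma$ is releasable, then $F^1\ne\emptyset$, so $A_i=S_i$ for some $i$. Conversely, suppose $A_2=S_2$, and take $c\in A_1$. Then $c\in F^1$.

Let $\alpha$ be a dual vector that fixes $c$. Since $D_\alpha(c,\cdot)=0$, the function $u_2(c,\cdot)$ is harmonic for $\alpha_2$, and so is constant on each recurrent class. All states are recurrent because $\rho^2$ has full support. As payoffs are distinct, $\alpha_2$ is the identity.

Now $D_\alpha$ is player 1's gain alone. Since $\Gamma^\infty$ has no weakly dominated choice, $D_\alpha=0$. By Lemma 2.3, $P(\{c\})$ has a strictly positive element, and $F^2=S_1\cup S_2$. //

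## 4. Concluding Remarks

The two frameworks separate because of their notions of caution. With complete information, a type that is deemed possible appears with all its optimal choices, and (A2) puts all of them in front. With incomplete information, a choice that is optimal under $u_j$ may be attributed to another utility function and postponed. Without a common prior this freedom does not affect which choices are supported. The $5\times5$ game shows that under a common prior it can decide existence.

The gap between parts (b) and (c) of Theorem 3.1 comes from (A2), which constrains only the first appearance of a pair. Once a type has seen all its pairs in $R_j^\infty$, they may reappear at later levels alongside pairs of lower order. The latter can then restore its incentives, and this is what release records. Dekel et al. (2016) require in addition that later levels, restricted to the assumed event, be linear combinations of the initial ones. Ties on the initial levels then persist, so the necessity proof of (c) applies without mutual singularity. In Example 3.2, adding this requirement makes common assumption incompatible with a common prior.

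For games that violate (T), we have only a necessary condition in the complete information framework. An exact criterion for that case remains open.
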